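\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HK}{\mathcal H_K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P(r,\beta)}
\newcommand{\fb}{\overline f_{D,\lambda}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}

\title{Sharp Error Bounds and the Number of Machines\\ in Distributed Regularized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider kernel regression with $N$ observations divided among $m$ machines whose outputs are averaged. For regularized least squares, we bound the distance between the averaged estimator and the full-sample estimator, and show that both terms of the bound are attained. With regularity exponent $r$ and capacity exponent $\beta$, the minimax rate follows for $m\le N^{(2r+\beta-1)/(2r+\beta)}$, in expectation and with exponential confidence. Earlier confidence bounds allowed only the square root of this number. For $1/2\le r\le1$ we find, up to constants and for every $m$, the minimax risk of averaging \emph{arbitrary} local estimators. It shows that no local algorithm can enlarge the above range by an unbounded factor. Finally, we characterize the kernels and marginal distributions for which more machines can be used, and deduce the sharp range under moment conditions on the eigenfunctions.
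\end{abstract}

\section{Introduction and Averaging Algorithms}

Kernel methods become expensive on large data sets, since they store and invert a matrix whose order is the sample size. Remedies include low-rank approximation \citep{Bach13}, early stopping \citep{Yao07}, and dividing the data among machines that work independently \citep{ZDW15,LGZ17}. The saving from the last approach grows with the number of machines. Its basic theoretical question is how large this number can be before accuracy is lost.

Let $(\HK,\|\cdot\|_K)$ be the reproducing kernel Hilbert space of a Mercer kernel $K$ on a compact metric space $\cX$. For a sample $D=\{(x_i,y_i)\}_{i=1}^N\subset\cX\times\mathbb R$ and $\lambda>0$, the regularized least squares estimator is
\begin{equation}\label{krr}
f_{D,\lambda}=\arg\min_{f\in\HK}\Big\{\frac1{|D|}\sum_{(x,y)\in D}(f(x)-y)^2+\lambda\|f\|_K^2\Big\}.
\end{equation}
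Its distributed version splits $D$ into parts $D_1,\dots,D_m$, without looking at the data, and returns
\begin{equation}\label{dkrr}
\fb=\sum_{j=1}^m\frac{|D_j|}{|D|}f_{D_j,\lambda}.
\end{equation}
More generally, an \emph{averaging algorithm} returns
\begin{equation}\label{avg}
\widehat f=\frac1m\sum_{j=1}^m\mathcal A_j(D_j),
\end{equation}
where each $\mathcal A_j$ is a measurable rule that maps samples to functions on $\cX$. The rules may depend on the kernel, on $N$ and $m$, and on the exponents of the problem class, but not on the unknown distribution. Distributed spectral algorithms and bias-corrected estimators have this form.

\citet{LGZ17} bounded $\fb-f_{D,\lambda}$ without assumptions on the eigenfunctions of the kernel, and deduced minimax rates for a range of $m$. Later work has enlarged that range. In this paper we prove a bound for $\fb-f_{D,\lambda}$ that is optimal up to an absolute constant, and we determine the largest possible range of $m$, first for (\ref{dkrr}) and then for all algorithms (\ref{avg}). We also identify the property of an individual kernel that governs the range. Section \ref{sec:compare} compares these results with the literature.

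\section{Main Results}

The sample is drawn independently from a Borel probability measure $\rho$ on $\cX\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=E[y|x]$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, $K_x=K(\cdot,x)$ and $\kappa^2=\sup_xK(x,x)$. The integral operator $Lf=\int f(x)K_x\,d\rho_X$ acts on $\HK$ and on $L^2_{\rho_X}$. The population version of (\ref{krr}) is $f_\lambda=(L+\lambda)^{-1}Lf_\rho$. We always assume
\begin{equation}\label{var}
E[y^2]<\infty,\qquad \Var(y|x)\le\sigma^2\quad\text{almost surely}.
\end{equation}
The $L^2$-metric and the RKHS-metric are treated together through the Hilbert norm
\[
\|f\|_\lambda^2=\|f\|_\rho^2+\lambda\|f\|_K^2=\langle f,(L+\lambda)f\rangle_K .
\]
The leverage function and the effective dimension are
\[
\ell_\lambda(x)=\langle K_x,(L+\lambda)^{-1}K_x\rangle_K=\sup_{\|f\|_\lambda\le1}f(x)^2\le\frac{\kappa^2}\lambda,\qquad
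\cN(\lambda)=\Tr\big((L+\lambda)^{-1}L\big)=E[\ell_\lambda].
\]
Except in Theorem \ref{thm:main}, all subsets have the same size $n=N/m$.

\subsection{Error Bounds for Distributed Regularized Least Squares}

Our first main result, proved in Section \ref{sec:upper}, needs no assumption beyond (\ref{var}).

\begin{theorem}\label{thm:main}
Let $\lambda>0$ and let the subsets have arbitrary positive sizes. Put $\tau=\frac{\kappa^2m}{N\lambda}$ and $\tau_*=\frac{\kappa^2}{\lambda\min_j|D_j|}$, so that $\tau_*=\tau$ for equal sizes. Then
\[
\Big\{E\big\|\fb-f_{D,\lambda}\big\|_\lambda^2\Big\}^{1/2}\le110\,(1+\tau_*)^{5/2}\Big\{\tau\,\|f_\lambda-f_\rho\|_\rho+\sigma\sqrt{\frac{\tau\,\cN(\lambda)}N}\Big\}.
\]
\end{theorem}

Neither term can be reduced, in either metric.

\begin{proposition}\label{prop:sharp}
Let $m\ge2$ and $d\ge1$ be integers, $1/n\le\lambda\le1/(2d)$, and $b,\sigma\ge0$. There are $K$ and $\rho$ satisfying (\ref{var}) with $\kappa=1$, $\cN(\lambda)=d/2$ and $\|f_\lambda-f_\rho\|_\rho^2=d\lambda b^2/4$, such that
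\[
E\|\fb-f_{D,\lambda}\|_\rho^2=\lambda E\|\fb-f_{D,\lambda}\|_K^2\ge c\Big\{\tau^2\|f_\lambda-f_\rho\|_\rho^2+\sigma^2\frac{\tau\,\cN(\lambda)}N\Big\},
\]
where $c>0$ is an absolute constant.
\end{proposition}

Learning rates are stated under the usual regularity and capacity conditions
\begin{align}
&f_\rho=L^rg_\rho\quad\text{for some }g_\rho\in L^2_{\rho_X},&&0<r\le1,\label{source}\\
&\cN(t)\le c_0t^{-\beta}\quad\text{for all }t>0,&&0<\beta\le1.\label{cap}
\end{align}
Throughout the paper,
\[
\gamma=\frac{2r+\beta-1}{2r+\beta}.
\]

\begin{corollary}\label{cor:rate}
Assume (\ref{source}) and (\ref{cap}), and take $\lambda=\max\{N^{-1/(2r+\beta)},m/N\}$. For every $m$,
\[
E\|\fb-f_\rho\|_\rho^2\le C\lambda^{2r},\qquad E\|\fb-f_{D,\lambda}\|_\lambda^2\le C\frac m{N\lambda}\lambda^{2r}.
\]
If $r\ge1/2$, then also $E\|\fb-f_\rho\|_K^2\le C\lambda^{2r-1}$. Here $C$ depends only on $\kappa,\sigma,c_0$ and $\|g_\rho\|_\rho$. In particular, $E\|\fb-f_\rho\|_\rho^2\le CN^{-2r/(2r+\beta)}$ whenever
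\begin{equation}\label{range}
m\le N^\gamma .
\end{equation}
\end{corollary}

The same range is valid with exponential confidence.

\begin{theorem}\label{thm:conf}
Assume (\ref{source}) and (\ref{cap}) with $2r+\beta>1$. Suppose $E[|y|^p\,|\,x]\le p!M^p$ almost surely for all integers $p\ge1$. Take $\lambda$ as in Corollary \ref{cor:rate}. For every $m$ and every $0<\delta<1$, with confidence $1-\delta$,
\[
\|\fb-f_\rho\|_\rho\le C\lambda^r\log^2(4/\delta),
\]
where $C$ depends only on $\kappa,M,c_0,\|g_\rho\|_\rho,r$ and $\beta$.
\end{theorem}

\subsection{Minimax Rates for Averaging Algorithms}

Let $\cP$ be the class of problems $(\cX,K,\rho)$ with $\kappa\le1$ and $|y|\le1$ that satisfy (\ref{source}) with $\|g_\rho\|_\rho\le1$ and (\ref{cap}) with $c_0=2$. The symbol $\asymp$ denotes two-sided bounds, valid for all $m,n\ge1$, with constants depending only on $r$ and $\beta$. The next two theorems are proved in Section \ref{sec:minimax}.

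\begin{theorem}\label{thm:exact}
For $0<r\le1$ and $0<\beta\le1$,
\[
\inf_{\lambda>0}\ \sup_{\cP}E\|\fb-f_\rho\|_\rho^2\asymp N^{-\frac{2r}{2r+\beta}}+n^{-2r}.
\]
Moreover, if $r\ge1/2$ and $(m_i,N_i)$ is a sequence with $m_i/N_i^\gamma\to\infty$, then one fixed problem in $\cP$ satisfies, along this sequence,
\[
\limsup_{i\to\infty}N_i^{\frac{2r}{2r+\beta}}\inf_{\lambda>0}E\|\fb-f_\rho\|_\rho^2=\infty .
\]
\end{theorem}

The term $n^{-2r}$ is a bias, and one might hope to remove it with a better local estimator. Our second main result says exactly how much can be gained.

\begin{theorem}\label{thm:all}
Let $1/2\le r\le1$, $0<\beta\le1$ and $J=\min\{n,\log(e+Nn^{-2r-\beta})\}$. With the infimum taken over all averaging algorithms (\ref{avg}),
\[
\inf_{\widehat f}\ \sup_{\cP}E\|\widehat f-f_\rho\|_\rho^2\asymp N^{-\frac{2r}{2r+\beta}}+(nJ)^{-2r}.
\]
\end{theorem}

\begin{remark}
Put $\omega=m/N^\gamma$. Then $Nn^{-2r-\beta}=\omega^{2r+\beta}$, and the second term is $(\omega/J)^{2r}$ times the first. So an averaging algorithm can attain the rate $N^{-2r/(2r+\beta)}$ on $\cP$ if and only if $m=O(N^\gamma)$, and then (\ref{dkrr}) attains it. For larger $m$, algorithm (\ref{dkrr}) loses a factor $J^{2r}$. Section \ref{sec:minimax} gives an explicit local rule that recovers this factor.
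\end{remark}

\subsection{The Number of Machines for a Given Kernel}

The range (\ref{range}) means that each machine holds at least $1/\lambda$ observations. Our third main result, proved in Section \ref{sec:kernel}, describes the pairs $(K,\rho_X)$ for which $\lambda^{-a}$ observations suffice. For a sample $S$, let $L_Sf=\frac1{|S|}\sum_{(x,y)\in S}f(x)K_x$. The order of self-adjoint operators is denoted by $\preceq$.

\begin{theorem}\label{thm:iff}
Fix $K$, $\rho_X$ and $0<a\le1$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There is $A\ge1$ such that for all $0<t\le1$ and $f\in\HK$,
\[
\|f\|_t^2\le A\Big\{\int_{\{\ell_t\le At^{-a}\}}f^2\,d\rho_X+t\|f\|_K^2\Big\}.
\]
\item[(ii)] There is $\Gamma\ge1$ such that $E(L_S+\lambda)^{-1}\preceq\Gamma(L+\lambda)^{-1}$ whenever $0<\lambda\le1$ and $|S|\ge\lambda^{-a}$.
\item[(iii)] There is $C$ such that, for every $\rho$ with marginal $\rho_X$ satisfying (\ref{var}) and (\ref{source}) with some $1/2\le r\le1$, and for all $m\ge1$, $0<\lambda\le1$ and $n\ge\lambda^{-a}$,
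\[
E\|\fb-f_\rho\|_\rho^2\le C\Big\{\|g_\rho\|_\rho^2\lambda^{2r}+\big(\sigma^2+\|g_\rho\|_\rho^2\big)\frac{\cN(\lambda)}N\Big\}.
\]
\end{enumerate}
Each of $A,\Gamma,C$ can be bounded in terms of $a$, $\kappa$ and any one of the others.
\end{theorem}

Condition (i) says that the points of leverage above $At^{-a}$ can be discarded at the price of a constant factor in the norm. It always holds with $a=1$. Let $(\lambda_i,\phi_i)$ be the eigenpairs of $L$ with $\lambda_i>0$, orthonormal in $L^2_{\rho_X}$.

\begin{corollary}\label{cor:eig}
Assume (\ref{source}) with $r\ge1/2$, (\ref{cap}), and one of the following:
\begin{enumerate}
\item[(a)] $\|f\|_\infty\le A_0\|f\|_K^a\|f\|_\rho^{1-a}$ for all $f\in\HK$, where $0<a\le1$;
\item[(b)] $\sup_i\|\phi_i\|_{L^{2k}_{\rho_X}}\le A_0$ for some $1<k\le\infty$, and $a=\min\{1,\frac\beta{1-1/k}\}$.
\end{enumerate}
Then $\lambda=N^{-1/(2r+\beta)}$ gives $E\|\fb-f_\rho\|_\rho^2=O(N^{-2r/(2r+\beta)})$ whenever
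\begin{equation}\label{rangea}
m\le N^{\frac{2r+\beta-a}{2r+\beta}}.
\end{equation}
In case (b) this range is optimal up to a constant. For every $n$, some problem in $\cP$ satisfies (b) with $A_0=2$ and has $E\|\fb-f_\rho\|_\rho^2\ge\frac14(8n)^{-2r/a}$ for all $m$ and $\lambda$.
\end{corollary}

\section{Comparisons and Discussion}\label{sec:compare}

Assuming $|y|\le M$, equal sizes and $\tau\cN(\lambda)=O(1)$, \citet{LGZ17} state a bound for $E\|\fb-f_{D,\lambda}\|_\rho$ of order
\begin{equation}\label{old}
m\,\cN(\lambda)\,\tau^{3/2}\|f_\lambda-f_\rho\|_\rho+M\sqrt{\cN(\lambda)}\sqrt{\frac{\tau\,\cN(\lambda)}N}.
\end{equation}
For $1/2<r\le1$ they obtain the minimax rate when
\[
m\le N^{\min\left\{\frac{3(2r-1)+\beta}{5(2r+\beta)},\ \frac{2r-1}{2r+\beta}\right\}}.
\]
In Theorem \ref{thm:main} the expansion parameter is $\tau$ instead of $\tau\cN(\lambda)$, and the noise term is smaller by the factor $\sqrt{\cN(\lambda)}$.

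The power $\tau^{3/2}$ in (\ref{old}), which we quote from the arXiv version, needs a correction. For $d=b=1$, $\sigma=0$ and $\lambda=1/2$, the proof of Proposition \ref{prop:sharp} gives $\|E[\fb-f_{D,\lambda}]\|_\rho\ge cm/N$, whereas (\ref{old}) is of order $\sqrt m/N$ when $N\ge m^4$. The cause is that $\{\cN(\lambda)/(|D_j|\lambda)\}^{1/2}$ is bounded by a multiple of its square in the estimate of the term $J_2$ there. The minimax rate of that paper is not affected.

For bounds in expectation, the range was enlarged to $m\le N^{(2r-1)/(2r+\beta)}$ by \citet{GLZ17}; see also \citet{MB18}. The best general ranges known to us are $m\le N^\theta$ for fixed $\theta<\gamma$ \citep{LC20} and, for $r\ge1/2$, $m=O(N^\gamma/\log^3N)$ \citep{LWZ20}. Thus the exponent $\gamma$ in Corollary \ref{cor:rate} is not new. The endpoint was reached for $\beta=1$ and $r\le1/2$ by \citet{SW21}, and for $r=1/2$ it follows readily from Lemmas 2 and 3 of \citet{MR22}. Corollary \ref{cor:rate} reaches it for all $r$ and $\beta$, and Theorems \ref{thm:exact} and \ref{thm:all} show that it cannot be passed. For $m=1$ and $2r+\beta<1$, Theorem \ref{thm:exact} also identifies $N^{-2r}$ as the exact worst-case rate of (\ref{krr}). This rate was known as an upper bound up to logarithms \citep{LC20,FS20}.

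For bounds with logarithmic dependence on $1/\delta$, it was proved in \citep{LWZ20} that the minimax rate holds for $1/2\le r\le1$ when
\[
m=O\big(N^{\gamma/2}/\log^3N\big)
\]
and $\delta$ is not too small. Additional rounds of communication were introduced there to bring the exponent closer to $\gamma$. The exponent $\gamma/2$ also appears in the recent analysis of distributed gradient descent by \citet{MMG26}. Theorem \ref{thm:conf} reaches $\gamma$ by plain averaging, for all $\delta$, with the same power of $\log(1/\delta)$ as in \citep{LWZ20}.

Under the eigenfunction condition (b) with $k>2$, $r=1/2$ and $\lambda_i=O(i^{-1/\beta})$, \citet{ZDW15} allow
\[
m\le N^{\frac{k-4-k\beta}{(k-2)(1+\beta)}}
\]
up to logarithms. For $\beta=1/4$ and $k=8$ this exponent is $4/15$ and $\gamma=1/5$, while the sharp exponent in (\ref{rangea}) is $27/35$. For smoothing splines, \citet{SC17} found the critical order $N^{1/(1+\beta)}$ with equally spaced inputs, and \citet{LSC18} reached it up to a logarithm with random inputs. Corollary \ref{cor:eig} gives this order without the logarithm under (a) with $a=\beta$, the condition of \citet{SHS09}.

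The lower bounds of \citet{SC17}, and those of \citet{SSZ14} for parametric problems, concern particular local estimators. We know of no earlier counterpart of Theorem \ref{thm:all}, which covers all local rules, or of Theorem \ref{thm:iff}.

Several ideas in the proofs have earlier sources. Lemma \ref{lem:res} uses the second order decomposition of \citet{LGZ17}, and a trace version of it is in \citep{MR22}. Exchanging one observation is the stability argument of \citet{BE02}. We apply it to the remainder of a linearization instead of the estimator. The lower bound in Theorem \ref{thm:all} combines a $\chi^2$ bias--variance inequality, as in \citep{DS23}, with polynomial approximation in the spirit of \citet{WY19}. Its upper bound is related to bias correction \citep{GSW17} and extrapolation \citep{Bach21}. The proof of Theorem \ref{thm:iff} uses the quadrature view of leverage \citep{Bach17} and corrects residuals with fresh batches, as in \citep{Gross11,Krieg19}.

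Theorem \ref{thm:all} places no limit on methods that use further communication, unlabeled data \citep{CLZ17}, or knowledge of $\rho_X$. We do not know whether Theorems \ref{thm:all} and \ref{thm:iff} extend to $r<1/2$.

\section{Linearization of the Estimator and Norms of the Remainder}\label{sec:rem}

In this section $S=\{z_i=(x_i,y_i)\}_{i=1}^n$ is an independent sample of any size $n$, and $\tau=\kappa^2/(n\lambda)$. Write
\[
G=(L_S+\lambda)^{-1},\qquad \|f\|_S^2=\langle f,(L_S+\lambda)f\rangle_K=\frac1n\sum_{i=1}^nf(x_i)^2+\lambda\|f\|_K^2 .
\]
Let $G_i=(L_S-\frac1nK_{x_i}\otimes K_{x_i}+\lambda)^{-1}$, which does not depend on $z_i$.

\begin{lemma}\label{lem:res}
We have $EG\preceq(L+\lambda)^{-1}+\tau L(L+\lambda)^{-2}$ and $EG_i\preceq(1+\tau)^2(L+\lambda)^{-1}$.
\end{lemma}

\begin{proof}
With $Q=(L+\lambda)^{-1}$, the second order decomposition reads
\[
G=Q+Q(L-L_S)Q+Q(L-L_S)G(L-L_S)Q .
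\]
The middle term has mean zero. The first claim follows from $G\preceq\lambda^{-1}I$ and $E(L-L_S)^2\preceq\frac{\kappa^2}nL$. Since $G^{-1}\preceq G_i^{-1}+\kappa^2/n\preceq(1+\tau)G_i^{-1}$, we have $G_i\preceq(1+\tau)G$. This gives the second claim.
\end{proof}

Put $u_i=y_i-f_\lambda(x_i)$, so that $E[u_iK_{x_i}]=\lambda f_\lambda$. Define the linear term and the remainder by
\[
h_S=\frac1n\sum_{i=1}^n(L+\lambda)^{-1}(u_iK_{x_i}-\lambda f_\lambda),\qquad R_S=f_{S,\lambda}-f_\lambda-h_S .
\]
Let $Z=(L+\lambda)^{-1}(L-L_S)$. The normal equation $(L_S+\lambda)f_{S,\lambda}=\frac1n\sum_iy_iK_{x_i}$ gives
\begin{equation}\label{normal}
(L_S+\lambda)(f_{S,\lambda}-f_\lambda)=(L+\lambda)h_S,\qquad (L_S+\lambda)R_S=(L+\lambda)Zh_S .
\end{equation}
Both terms will be measured against
\[
V=\frac1nE\big[u_1^2\ell_\lambda(x_1)\big]\le\frac{\sigma^2\cN(\lambda)}n+\tau\|f_\lambda-f_\rho\|_\rho^2 .
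\]
The following moment bounds are proved in the Appendix.

\begin{lemma}\label{lem:mom}
We have $E\|h_S\|_\lambda^2\le V$, $E\|Zh_S\|_\lambda^2\le3\tau(1+\tau)V$ and $E\|h_S\|_S^2\le3(1+\tau)V$.
\end{lemma}

\begin{proposition}\label{prop:rem}
We have
\[
E\|R_S\|_\lambda^2\le45^2\,\tau(1+\tau)^5V,\qquad \|ER_S\|_\lambda\le45\,\tau(1+\tau)^{5/2}\|f_\lambda-f_\rho\|_\rho .
\]
\end{proposition}

\begin{proof}
Put $\mathsf r^2=E\|R_S\|_\lambda^2$ and $\mathsf s^2=E\|R_S\|_S^2$. Both are finite because $E[y^2]<\infty$. By (\ref{normal}), $\|R_S\|_S^2=\langle R_S,Zh_S\rangle_\lambda$. Lemma \ref{lem:mom} therefore gives
\begin{equation}\label{step1}
\mathsf s^2\le\mathsf r\sqrt{3\tau(1+\tau)V}.
\end{equation}

We next bound $\mathsf r$ in terms of $\mathsf s$. Let $S'$ be $S$ with $z_1$ replaced by an independent copy. Then
\[
E\|R_S\|_\rho^2=E[R_{S'}(x_1)^2]\le2E[R_S(x_1)^2]+2\kappa^2E\|R_S-R_{S'}\|_K^2 .
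\]
By symmetry in the observations,
\begin{equation}\label{step2}
\mathsf r^2\le2\mathsf s^2+2\kappa^2E\|R_S-R_{S'}\|_K^2 .
\end{equation}
The normal equation can be written as
\[
f_{S,\lambda}=G_1\Big(\frac1n\sum_{i\ge2}y_iK_{x_i}\Big)+\frac1n\big(y_1-f_{S,\lambda}(x_1)\big)G_1K_{x_1}.
\]
Hence $R_S$ is the sum of a function of $z_2,\dots,z_n$ and
\[
U=\frac1n\Big\{u_1G_1K_{x_1}-(h_S+R_S)(x_1)\,G_1K_{x_1}-u_1(L+\lambda)^{-1}K_{x_1}\Big\}.
\]
Given $z_2,\dots,z_n$, the remainders $R_S$ and $R_{S'}$ are independent and identically distributed. Thus $E\|R_S-R_{S'}\|_K^2\le2E\|U\|_K^2$.

For the first term of $U$ we use $G_1^2\preceq G_1/\lambda$, the independence of $G_1$ and $z_1$, and Lemma \ref{lem:res}. For the second we use $\|G_1K_{x_1}\|_K\le\kappa/\lambda$. For the third we use $\|(L+\lambda)^{-1}K_x\|_K^2\le\ell_\lambda(x)/\lambda$. With Lemma \ref{lem:mom}, this yields
\begin{align*}
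\kappa^2E\|U\|_K^2&\le3\big\{\tau(1+\tau)^2V+\tau^2E\|h_S+R_S\|_S^2+\tau V\big\}\\
&\le24\tau(1+\tau)^2V+6\tau^2\mathsf s^2 .
\end{align*}
Put $w^2=\tau(1+\tau)^5V$. Then (\ref{step2}) and (\ref{step1}) give
\[
\mathsf r^2\le24(1+\tau)^2\mathsf s^2+96\tau(1+\tau)^2V\le42\,\mathsf rw+96w^2,
\]
so $\mathsf r\le45w$.

Finally, $ER_S=Ef_{S,\lambda}-f_\lambda$ does not change when $y$ is replaced by $f_\rho(x)$. For that noiseless distribution, $V\le\tau\|f_\lambda-f_\rho\|_\rho^2$. So the second bound follows from the first by Jensen's inequality.
\end{proof}

In particular, when $\tau\le\tau_0$ there is a constant $C$ depending only on $\tau_0$ such that
\begin{equation}\label{single}
E\|f_{S,\lambda}-f_\lambda\|_\lambda^2\le C\Big\{\frac{\sigma^2\cN(\lambda)}n+\|f_\lambda-f_\rho\|_\rho^2\Big\}.
\end{equation}

\section{Proof of the Error Bounds}\label{sec:upper}

\begin{proof}[Proof of Theorem \ref{thm:main}]
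Let $w_j=|D_j|/N$ and $\tau_j=\kappa^2/(|D_j|\lambda)\le\tau_*$, so that $w_j\tau_j=\tau/m$. Since $\sum_jw_jh_{D_j}=h_D$, the linear terms cancel:
\[
\fb-f_{D,\lambda}=\sum_{j=1}^mw_jR_{D_j}-R_D .
\]
Put $\eta=\|f_\lambda-f_\rho\|_\rho$ and $C_*=45^2(1+\tau_*)^5$. By independence and Proposition \ref{prop:rem},
\begin{align*}
E\Big\|\sum_jw_jR_{D_j}\Big\|_\lambda^2&\le\Big(\sum_jw_j\|ER_{D_j}\|_\lambda\Big)^2+\sum_jw_j^2E\|R_{D_j}\|_\lambda^2\\
&\le C_*\Big\{\tau^2\eta^2+\frac{\tau\sigma^2\cN(\lambda)}N+\frac{\tau^2\eta^2}m\Big\}.
\end{align*}
The same proposition gives $E\|R_D\|_\lambda^2\le C_*\{\tau^2\eta^2+\tau\sigma^2\cN(\lambda)/N\}$. The theorem follows from the triangle inequality and $45(1+\sqrt2)<110$.
\end{proof}

We recall some consequences of (\ref{source}) and the spectral theorem \citep{SZ07}:
\begin{equation}\label{approx}
\|f_\lambda-f_\rho\|_\rho\le\lambda^r\|g_\rho\|_\rho,\qquad\|f_\lambda\|_K\le\max\{\lambda^{r-1/2},\kappa^{2r-1}\}\|g_\rho\|_\rho .
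\end{equation}
If $r\ge1/2$, we identify $f_\rho$ with $L^{r-1/2}v$, where $v=L^{1/2}g_\rho\in\HK$ and $\|v\|_K\le\|g_\rho\|_\rho$. Then
\begin{equation}\label{approxK}
\|f_\lambda-f_\rho\|_\lambda=\lambda\|(L+\lambda)^{-1/2}f_\rho\|_K\le\lambda^r\|g_\rho\|_\rho .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The choice of $\lambda$ gives $\tau\le\kappa^2$ and $\cN(\lambda)/N\le c_0\lambda^{2r}$. The bound for $\fb-f_{D,\lambda}$ follows from Theorem \ref{thm:main} and (\ref{approx}). Applying (\ref{single}) to $S=D$, we then get $E\|\fb-f_\lambda\|_\lambda^2\le C\lambda^{2r}$. The other bounds follow from (\ref{approx}) and (\ref{approxK}).
\end{proof}

For the confidence bound, a crude tail estimate for each local estimator suffices. The reason is that it enters Lemma \ref{lem:prob}(c) of the Appendix only through a maximum, which is then divided by $m$.

\begin{proof}[Proof of Theorem \ref{thm:conf}]
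Let $S$ be one of the subsets and put $\xi=(y-f_\lambda(x))(L+\lambda)^{-1}K_x$. Split $y-f_\lambda$ into $y-f_\rho$ and $f_\rho-f_\lambda$. The second part is bounded by $M+\kappa\|f_\lambda\|_K$. Using $\ell_\lambda\le\kappa^2/\lambda$ and (\ref{approx}), we obtain $E\|\xi\|_\lambda^p\le p!\,v^2H^{p-2}$ for $p\ge2$, with
\[
v^2=C(\lambda^{-\beta}+\lambda^{2r-1}),\qquad H=C(\lambda^{-1/2}+\lambda^{r-1}).
\]
We have $1/n\le\lambda\le1$ and $1/n\le m\lambda^{2r+\beta}$. So Lemma \ref{lem:prob}(a) gives, with confidence $1-\delta$,
\begin{equation}\label{tail1}
\|h_S\|_\lambda\le C\sqrt m\,\lambda^r\log(4/\delta).
\end{equation}

Let $s=\log(en/\delta)$ and $t=12\kappa^2s/n$. Apply Lemma \ref{lem:prob}(b) to
\[
Y=(L+t)^{-1/2}(L-K_x\otimes K_x)(L+t)^{-1/2}.
\]
Since $EY^2\preceq\frac{\kappa^2}tL(L+t)^{-1}$, we may take $b=v=d=\kappa^2/t=n/(12s)$. The threshold is $\sqrt{1/6}+1/36<1/2$, and the failure probability is at most $ne^{-s}\le\delta$. Hence, with confidence $1-\delta$, we have $L\preceq2L_S+t$, and so $L+\lambda\preceq(2+12\tau s)(L_S+\lambda)$. By (\ref{normal}),
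\begin{equation}\label{tail2}
\|f_{S,\lambda}-f_\lambda\|_\lambda\le(2+12\tau s)\|h_S\|_\lambda .
\end{equation}
Now $\tau=\kappa^2\min\{1,mN^{-\gamma}\}\le\kappa^2m^{1/4}N^{-\gamma/4}$ and $\gamma>0$. Therefore $2+12\tau s\le Cm^{1/4}\log(4/\delta)$. Combining (\ref{tail1}) and (\ref{tail2}) with a union bound over the subsets gives, with confidence $1-\delta$,
\[
\max_j\|f_{D_j,\lambda}-f_\lambda\|_\lambda\le Cm^{3/4}\lambda^r\log^2(8m/\delta)\le C'm\lambda^r\log^2(4/\delta).
\]
This holds for every $\delta$. Hence the independent centered variables $\zeta_j=(f_{D_j,\lambda}-Ef_{D_j,\lambda})/m$ satisfy $\big\|\max_j\|\zeta_j\|_\rho\big\|_{\psi_{1/2}}\le C\lambda^r$. Corollary \ref{cor:rate} bounds both $E\|\sum_j\zeta_j\|_\rho$ and $\|E\fb-f_\rho\|_\rho$ by $C\lambda^r$. Lemma \ref{lem:prob}(c) completes the proof.
\end{proof}

\section{Proof of the Lower Bounds and Minimax Rates}\label{sec:minimax}

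We verify (\ref{cap}) through the inequality $\cN(t)\le t^{-\beta}\sum_i\lambda_i^\beta$. Most of our examples use a diagonal kernel, meaning that $K(x,x')=0$ for $x\ne x'$. The indicator of $x$ is then an eigenfunction with eigenvalue $\rho_X(\{x\})K(x,x)$. If $K(x,x)>0$, then
\begin{equation}\label{diag}
f_{S,\lambda}(x)=\frac{\sum_{i:x_i=x}y_i}{\#\{i:x_i=x\}+|S|\lambda/K(x,x)} .
\end{equation}
Suppose the data are noiseless and $\rho_X(\{x\})\le1/(2n)$. Then $f_{D_j,\lambda}(x)$ lies between $0$ and $f_\rho(x)$, and it vanishes with probability at least $1/2$. So for all $m$ and $\lambda$,
\begin{equation}\label{miss}
E\|\fb-f_\rho\|_\rho^2\ge\tfrac14\,\rho_X(\{x\})f_\rho(x)^2 .
\end{equation}
We denote by $K^{(d)}$ the diagonal kernel on $\{0,1,\dots,d\}$ with $K^{(d)}(0,0)=0$ and $K^{(d)}(i,i)=1$ for $i\ge1$.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $K^{(d)}$ and give mass $\lambda$ to each of $1,\dots,d$. Let $y=b\one_{\{x\ge1\}}+\sigma\epsilon$, where $\epsilon$ is an independent random sign. All nonzero eigenvalues equal $\lambda$, which gives the stated identities.

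Let $\mu=n\lambda=1/\tau\ge1$. Let $k_j$ be the number of occurrences of the point $1$ in $D_j$, and $\bar k$ the mean of the $k_j$. By (\ref{diag}), given the inputs, $(\fb-f_{D,\lambda})(1)$ has mean and variance
\[
-\frac{b\mu}m\sum_{j=1}^m\frac{(k_j-\bar k)^2}{(k_j+\mu)(\bar k+\mu)^2}\qquad\text{and}\qquad\frac{\sigma^2}{m^2}\sum_{j=1}^m\frac{k_j(k_j-\bar k)^2}{(k_j+\mu)^2(\bar k+\mu)^2}.
\]
The variables $k_1$ and $k_2+\dots+k_m$ are independent binomials with variance at least $1/2$, so their kurtosis is at most $5$. A centered variable with variance $1$ and fourth moment at most $5$ has positive part of mean at least $1/(2\sqrt5)$. It therefore lies in $[c,1/c]$ with probability at least $c$, for an absolute $c>0$. After adjusting $c$, the event
\[
c\sqrt\mu\le k_1-\mu\le\sqrt\mu/c,\qquad k_2+\dots+k_m\le(m-1)\mu
\]
has probability bounded below by an absolute constant. On this event, $k_1-\bar k\ge c\sqrt\mu/2$ and $\bar k\le k_1\le(1+1/c)\mu$. By symmetry in $j$, the mean of $(\fb-f_{D,\lambda})(1)$ is at least $c'b\tau$ in absolute value, and its variance is at least $c'\sigma^2\tau^2/m$. Multiply the second moment by $d\lambda$ and use $\lambda\tau/m=1/N$.
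\end{proof}

The next bound is classical \citep{CD07}. We include a proof for our class.

\begin{lemma}\label{lem:assouad}
Every estimator $\widehat f$ based on $D$ satisfies $\sup_{\cP}E\|\widehat f-f_\rho\|_\rho^2\ge cN^{-2r/(2r+\beta)}$, where $c>0$ depends only on $r$ and $\beta$.
\end{lemma}

\begin{proof}
Let $d=\lceil N^{\beta/(2r+\beta)}\rceil$, $\mu=d^{-1/\beta}$ and $b=\mu^r/2$. On $d$ equally likely points take the diagonal kernel with $K(i,i)=d\mu\le1$. Let $y=\pm1$ with $f_\rho(i)=\pm b$. All $2^d$ sign patterns give problems in $\cP$. For patterns that differ in one sign, the Kullback--Leibler divergence between the laws of $D$ is at most $3Nb^2/d\le3/4$. Pinsker's inequality and Assouad's lemma bound the worst risk below by an absolute multiple of $b^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The upper bound is Corollary \ref{cor:rate}. By Lemma \ref{lem:assouad}, it remains to find, for each $\lambda$, a problem with risk at least $cp^{2r}$, where $p=1/(2n)$. All examples below are noiseless.

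If $r\ge1/2$, take $K^{(1)}$, give mass $p$ to the point $1$, set $f_\rho=p^{r-1/2}\one_{\{1\}}$, and apply (\ref{miss}).

If $r<1/2$, take the linear kernel on the closed unit disc of $\mathbb R^2$. When $\lambda>p$, put all the mass at $(\sqrt p,0)$, with $y=p^r$. The estimate there is $p^r\cdot p/(p+\lambda)\le p^r/2$, which suffices.

When $\lambda\le p$, put mass $1-p$ at $\mathbf u=(\sqrt\lambda,0)$ and mass $p$ at $\mathbf v=(1,1)/\sqrt2$. Set $f_\rho(\mathbf u)=b=(\lambda/8)^r$ and $f_\rho(\mathbf v)=0$. The operator $L$ has trace at most $2p$ and determinant at least $p\lambda/4$. Its two eigenvalues thus lie in $[\lambda/8,1]$, and the problem belongs to $\cP$.

The values of a local estimator at $\mathbf u,\mathbf v$ form the vector $(\mathbf F+\lambda\mathbf K^{-1})^{-1}\mathbf F(b,0)^T$, where $\mathbf K$ is the Gram matrix and $\mathbf F$ is the diagonal matrix of sample frequencies. The matrix $\mathbf F+\lambda\mathbf K^{-1}$ is positive definite with negative off-diagonal entries, so the value at $\mathbf v$ is nonnegative. With probability at least $1/2$ the point $\mathbf v$ is not sampled, and this value is then $b/\sqrt{8\lambda}$. Hence the risk is at least $pb^2/(32\lambda)\ge p^{2r}/256$.

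For the last statement, pass to a subsequence with $\omega_i=m_i/N_i^\gamma\ge2^{i^2}$, and put $n_i=N_i/m_i$. On $\cX=\{0\}\cup\{2^{-i}:i\ge1\}$ take the continuous diagonal kernel with $K(x,x)=x$. Give mass $p_i=2^{-i/\beta}/n_i$ to $2^{-i}$ and the remaining mass to $0$. The eigenvalues are $\mu_i=2^{-i}p_i$. Set $f_\rho(2^{-i})=2^{-i}\mu_i^rp_i^{-1/2}$ and $f_\rho(0)=0$. This problem lies in $\cP$. By (\ref{miss}), its risk at $(m_i,N_i)$ is at least
\[
4^{-i-1}\mu_i^{2r}=4^{-i-1}\big(2^{-i-i/\beta}\omega_i\big)^{2r}N_i^{-2r/(2r+\beta)}
\]
for every $\lambda$. The factor in front of $N_i^{-2r/(2r+\beta)}$ tends to infinity.
\end{proof}

We turn to arbitrary local rules. The mean of $\widehat f$ at a point is a polynomial in the mass of that point. A small variance forces this polynomial to be close to one of low degree, and such a polynomial cannot rise quickly from zero.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:all}]
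Let $\varepsilon^2$ be the worst-case risk of $\widehat f$, and put $p_0=(2\varepsilon)^{1/r}$. By Lemma \ref{lem:assouad}, $p_0>0$ and it suffices to show $p_0\ge c/(nJ)$. Since $J\ge1$, we may assume $p_0\le1/(8n)$. In particular, $\varepsilon\le n^{-r}$. Set
\[
q=\frac J{4n},\qquad d=\lceil q^{-\beta}/4\rceil,\qquad b=p_0^{r-1/2}\le1 .
\]
Then $p_0<q\le1/4$, $n^{\beta-1}/16\le dq\le1/2$ and $dq^\beta\le2$.

\emph{Step 1: a family of problems.} Use the kernel $K^{(d)}$ and outputs $y=\pm1$. Under $\rho_{p,s}$, the point $1$ has mass $p$, each of $2,\dots,d$ has mass $q$, the point $0$ has the remaining mass, and $f_\rho=s\one_{\{1\}}$. This problem is in $\cP$ when $p_0\le p\le q$ and $|s|\le b$.

The function $\Psi(p,s)=E_{p,s}[\widehat f(1)]$ is a polynomial in $(p,s)$. By (\ref{avg}), its degree in $p$ is at most $n$. Define
\[
\psi(p)=\frac{\Psi(p,b)-\Psi(p,-b)}{2b}.
\]
The measure $\rho_{0,s}$ does not depend on $s$, and the risk bound gives $|\Psi(p,\pm b)\mp b|\le\varepsilon/\sqrt p$ for $p_0\le p\le q$. Hence
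\begin{equation}\label{psi}
\psi(0)=0,\qquad|\psi(p)-1|\le\varepsilon p_0^{-r}=\tfrac12\quad\text{for }p_0\le p\le q .
\end{equation}

\emph{Step 2: reduction of the degree.} Let $\nu=\lceil10J\rceil$, and let $\psi_\nu$ be the Taylor polynomial of $\psi$ of degree $\nu$ at $0$. We claim that $|\psi-\psi_\nu|\le1/4$ on $[0,q]$. If $J=n$, then $\psi_\nu=\psi$. So assume $J<n$, in which case $Nn^{-2r-\beta}\le e^J$.

Write $E_0$ and $\Var_0$ for moments under $\rho_{q,0}$. This measure is symmetric in the points $1,\dots,d$, and $\sum_{i=1}^dqE_0[\widehat f(i)^2]\le\varepsilon^2$. We may therefore label the points from the outset so that $E_0[\widehat f(1)^2]\le\varepsilon^2/(dq)$. The local values $a_j=\mathcal A_j(D_j)(1)$ are independent, so
\begin{equation}\label{localvar}
\frac1m\sum_j\Var_0(a_j)=m\Var_0\widehat f(1)\le\frac{m\varepsilon^2}{dq}\le16Nn^{-2r-\beta}\le16e^J .
\end{equation}

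For complex $p,s$ with $|p|\le2q$ and $|s|\le1$, the formulas for the masses define a complex measure $\rho_{p,s}$ of total mass one. Its density $w$ with respect to $\rho_{q,0}$ satisfies
\[
E_0|w|^2=1+\frac{|p-q|^2+|ps|^2}q+\frac{|p-q|^2}{1-dq}\le1+18q .
\]
We have
\[
\Psi(p,s)-\Psi(q,0)=\frac1m\sum_jE_0\Big[(a_j-E_0a_j)\prod_{z\in D_j}w(z)\Big].
\]
By the Schwarz inequality and (\ref{localvar}), its modulus is at most $4e^{J/2}(1+18q)^{n/2}\le4e^{4J}$.

Apply the maximum principle on $|s|\le1$ to the polynomial $s\mapsto(\Psi(p,s)-\Psi(p,-s))/(2s)$. This gives $|\psi(p)|\le4e^{4J}$ for $|p|\le2q$. By Cauchy's estimates, $|\psi-\psi_\nu|\le4e^{4J}2^{-\nu}\le1/4$ on $[0,q]$, as claimed.

\emph{Step 3: Markov's inequality.} By (\ref{psi}), the polynomial $1-\psi_\nu$ equals $1$ at $0$ and has modulus at most $3/4$ on $[p_0,q]$. Its maximum modulus $H\ge1$ on $[0,q]$ is thus attained in $[0,p_0]$. Markov's inequality for polynomials bounds its derivative on $[0,q]$ by $2\nu^2H/q$. Therefore
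\[
H/4\le H-3/4\le2\nu^2Hp_0/q .
\]
Since $\nu\le11J$, we conclude that $p_0\ge q/(8\nu^2)\ge c/(nJ)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:all}]
Put $\Omega=Nn^{-2r-\beta}$. If $\Omega\le1$, then $m\le N^\gamma$ and Corollary \ref{cor:rate} applies. Assume $\Omega>1$.

\emph{The local rule.} Fix an integer $1\le\nu\le n$. Let $n'=\lfloor n/\nu\rfloor\ge n/(2\nu)$ and $\lambda=2/n'$. Each machine forms $\nu$ disjoint batches of size $n'$ and starts from $f^{(0)}=0$. It obtains $f^{(i)}$ by adding to $f^{(i-1)}$ the estimator (\ref{krr}) fitted to the residuals $(x,y-f^{(i-1)}(x))$ of batch $i$.

With $T_\nu$ the Chebyshev polynomial of degree $\nu$, define
\[
P(u)=\frac{u\,(1-T_\nu(u))}{\nu^2(1-u)}=\sum_{i=1}^\nu c_iu^i .
\]
The machine returns $\sum_ic_if^{(i)}$. On $[-1,1]$ we have $|T_\nu|\le1$ and $|T_\nu'|\le T_\nu'(1)=\nu^2$. Hence
\begin{equation}\label{cheb}
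P(1)=1,\qquad0\le P(u)\le\min\Big\{1,\frac{2u}{\nu^2(1-u)}\Big\}\quad\text{for }0\le u<1 .
\end{equation}
By the three-term recurrence, the absolute values of the coefficients of $T_\nu$ sum to at most $3^\nu$. Expanding each $(1-u^i)/(1-u)$ then shows $\sum_i|c_i|\le3^\nu$.

Let $e_i=f_\rho-f^{(i)}\in\HK$. The error of the local rule is $\sum_ic_ie_i$. Given the earlier batches, the residual data of batch $i$ have regression function $e_{i-1}$ and conditional variance at most $1$.

\emph{Bias.} Let $G$ be as in Section \ref{sec:rem} for a sample of size $n'$, and put $B=\lambda EG$. The conditional mean of $e_i$ is $Be_{i-1}$. So the mean error of the local rule is $P(B)f_\rho$. Since $\kappa^2/(n'\lambda)\le1/2$, Lemma \ref{lem:res} gives
\[
(1+\lambda)^{-1}I\preceq EG\preceq(L+\lambda)^{-1}+\tfrac12L(L+\lambda)^{-2}\preceq(\tfrac12L+\lambda)^{-1}.
\]
Thus $\widetilde L=(EG)^{-1}-\lambda$ is bounded, $L\preceq2\widetilde L$, and $B=\lambda(\widetilde L+\lambda)^{-1}$. By the L\"owner--Heinz inequality, $\|L^sf\|_K\le2^s\|\widetilde L^sf\|_K$ for $0\le s\le1/2$. We use this with $s=1/2$ and, after taking adjoints, with $s=r-1/2$. Together with (\ref{cheb}), it gives
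\begin{align*}
\|P(B)f_\rho\|_\rho&\le\|L^{1/2}P(B)L^{r-1/2}\|\le2^r\|\widetilde L^rP(B)\|\\
&\le2^r\sup_{t>0}t^r\min\Big\{1,\frac{2\lambda}{\nu^2t}\Big\}\le\Big(\frac{16}{n\nu}\Big)^r .
\end{align*}

\emph{Variance.} For a regression function $e\in\HK$, the squared approximation error in the norm $\|\cdot\|_\lambda$ is $\lambda^2\|(L+\lambda)^{-1/2}e\|_K^2\le\lambda\|e\|_K^2$. Applying (\ref{single}) conditionally, we get
\[
E\|e_i\|_\lambda^2\le C\big\{(n')^{\beta-1}+\lambda E\|e_{i-1}\|_K^2\big\}
\]
with an absolute constant $C\ge1$. Since $\lambda\|e_0\|_K^2\le2/n'$, induction yields $E\|e_i\|_\lambda^2\le(3C)^i(n')^{\beta-1}$ for $i\ge1$. The variance of the average over the machines is therefore at most
\[
\frac1m\,9^\nu(3C)^\nu\,2\nu\,n^{\beta-1}\le\frac{e^{C_1\nu}}{\nu^2}\cdot\frac{n^{-2r}}\Omega,
\]
where $C_1\ge1$ is absolute. Take $\nu=\lceil J/C_1\rceil\le n$. Then $e^{C_1\nu}\le e^{C_1}(e+\Omega)\le4e^{C_1}\Omega$. Both the variance and the squared bias are $O((n\nu)^{-2r})=O((nJ)^{-2r})$.
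\end{proof}

\section{Proof of the Results for a Given Kernel}\label{sec:kernel}

We keep the notation $S$, $n$, $G$, $G_i$ and $\|\cdot\|_S$ of Section \ref{sec:rem}.

\begin{proof}[Proof of Theorem \ref{thm:iff}]
\emph{(i) implies (ii).} Let $\theta=1-2^{-a}$ and $C_0=32A^2/\theta$. Suppose first that $n\ge C_0\lambda^{-a}$. Put $t_j=2^j\lambda$, and let $j_0$ be the first index with $t_{j_0}>1$. For $0\le j<j_0$, choose disjoint subsamples $S_j$ of sizes $n_j=\lfloor\theta2^{-ja}n\rfloor$. These sizes sum to at most $n$ and satisfy
\[
n_j\ge16A^2t_j^{-a},\qquad n/n_j\le2^{j+1}/\theta .
\]
Let $M_j=E\big[\one_{\{\ell_{t_j}(x)\le At_j^{-a}\}}K_x\otimes K_x\big]$, and let $\widehat M_j$ be the corresponding sample mean over $S_j$. Condition (i) and the bound on $n/n_j$ give
\begin{equation}\label{levels}
L+t_j\preceq A(M_j+t_j),\qquad\widehat M_j+t_j\preceq\frac{2^{j+1}}\theta(L_S+\lambda).
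\end{equation}

Fix $g_0\in\HK$, and define recursively
\[
w_j=(M_j+t_j)^{-1}g_j,\qquad g_{j+1}=(M_j-\widehat M_j)w_j .
\]
Then $w_j$ is independent of $S_j$, and
\begin{equation}\label{expand}
g_0=\sum_{j<j_0}(\widehat M_j+t_j)w_j+g_{j_0}.
\end{equation}
Put $Q_j=E\langle g_j,(L+t_j)^{-1}g_j\rangle_K$. By (\ref{levels}), $E\langle w_j,(M_j+t_j)w_j\rangle_K\le AQ_j$. Given $w_j$, the vector $g_{j+1}$ is a mean of $n_j$ independent centered terms. Hence
\[
Q_{j+1}\le E\langle g_{j+1},(L+t_j)^{-1}g_{j+1}\rangle_K\le\frac{At_j^{-a}}{n_j}E\langle w_j,M_jw_j\rangle_K\le\frac{Q_j}{16}.
\]
The second inequality in (\ref{levels}) now gives
\[
E\|G^{1/2}(\widehat M_j+t_j)w_j\|_K^2\le\frac{2^{j+1}}\theta E\langle w_j,(\widehat M_j+t_j)w_j\rangle_K\le\frac{2A}\theta\,8^{-j}Q_0 .
\]
Since $t_{j_0}>1$, we also have
\[
E\|G^{1/2}g_{j_0}\|_K^2\le\frac{\kappa^2+t_{j_0}}\lambda Q_{j_0}\le(\kappa^2+1)8^{-j_0}Q_0 .
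\]
Minkowski's inequality applied to (\ref{expand}) yields $E\langle g_0,Gg_0\rangle_K\le\Gamma_0Q_0$, where $\Gamma_0=4\max\{2A/\theta,\kappa^2+1\}$.

If only $n\ge\lambda^{-a}$, put $\lambda'=C_0^{1/a}\lambda$, so that $G\preceq C_0^{1/a}(L_S+\lambda')^{-1}$. We have $E(L_S+\lambda')^{-1}\preceq\Gamma_0(L+\lambda')^{-1}$. For $\lambda'\le1$ this is the case just proved, and for $\lambda'>1$ it follows from $L+\lambda'\preceq(\kappa^2+1)\lambda'I$. So (ii) holds with $\Gamma=C_0^{1/a}\Gamma_0$.

\emph{(ii) implies (iii).} The bias is $E\fb-f_\rho=-\lambda(EG)f_\rho$. By (ii) and (\ref{approxK}), its $\|\cdot\|_\lambda$-norm is at most
\[
\Gamma\lambda\|(L+\lambda)^{-1/2}f_\rho\|_K\le\Gamma\lambda^r\|g_\rho\|_\rho .
\]
For the variance of a local estimator, put
\[
\Theta=\frac1{n^2}\sum_iE\|GK_{x_i}\|_\rho^2=\frac1nE\Tr(LGL_SG)\le\frac1n\Tr(L\,EG)\le\frac{\Gamma\cN(\lambda)}n .
\]
The noise contributes at most $\sigma^2\Theta$. Given the inputs, the mean of $f_{S,\lambda}$ is $f_\rho-\lambda Gf_\rho$. Moreover,
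\[
\lambda G_if_\rho-\lambda Gf_\rho=\frac1n(\lambda G_if_\rho)(x_i)\,GK_{x_i},\qquad|(\lambda G_if_\rho)(x_i)|\le\kappa\|f_\rho\|_K .
\]
By the Efron--Stein inequality, applied coordinatewise in $L^2_{\rho_X}$, the variance of $\lambda Gf_\rho$ is at most $\kappa^2\|f_\rho\|_K^2\Theta\le\kappa^{4r}\|g_\rho\|_\rho^2\Theta$. Averaging divides the variance by $m$, and (iii) follows.

\emph{(iii) implies (ii).} Take $r=1$ and noiseless data, and let $m\to\infty$ with $n$ and $\lambda$ fixed. The bias does not depend on $m$. So $\|L^{1/2}(EG)L^{1/2}v\|_K\le\sqrt C\|v\|_K$ for all $v\in\HK$ orthogonal to $\ker L$, and hence for all $v$. Since $\lambda EG\preceq I$, we obtain
\[
\|(EG)^{1/2}(L+\lambda)(EG)^{1/2}\|\le\sqrt C+1 .
\]
This is (ii) with $\Gamma=\sqrt C+1$.

\emph{(ii) implies (i).} Let $0<\lambda\le1$ and $\|f\|_\lambda=1$. Put $n=\lceil\lambda^{-a}\rceil$, $\epsilon=1/(64\Gamma)$, $u=n/\epsilon$ and
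\[
F=\int_{\{\ell_\lambda\le u\}}f^2\,d\rho_X+\lambda\|f\|_K^2 .
\]
We modify $f$ at the sample points of large leverage:
\[
\chi_i=\one_{\{\ell_\lambda(x_i)>u\}}\frac{f(x_i)}{\ell_\lambda(x_i)}(L+\lambda)^{-1}K_{x_i},\qquad\widetilde f=f-\sum_{i=1}^n\chi_i .
\]
We have $E\|\chi_i\|_\lambda^2\le1/u$. Also $\|E\chi_i\|_\lambda\le1/u$, because $|\langle w,\chi_i\rangle_\lambda|\le|f(x_i)w(x_i)|/u$ for all $w\in\HK$. So any partial sum of the $\chi_i$ has second moment at most $\epsilon+\epsilon^2\le2\epsilon$ in $\|\cdot\|_\lambda$. Since
\[
\widetilde f(x_1)=f(x_1)\one_{\{\ell_\lambda(x_1)\le u\}}-\sum_{i\ge2}\chi_i(x_1),
\]
symmetry and independence give $E\|\widetilde f\|_S^2\le2F+8\epsilon$. Also $E\langle f,\widetilde f\rangle_\lambda\ge1-\epsilon\ge1/2$. With $g=(L+\lambda)f$, the Schwarz inequality and (ii) give
\[
\tfrac14\le\big(E\langle g,\widetilde f\rangle_K\big)^2\le E\langle g,Gg\rangle_K\;E\|\widetilde f\|_S^2\le2\Gamma F+\tfrac18 .
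\]
Thus $F\ge1/(16\Gamma)$. As $u\le128\Gamma\lambda^{-a}$, (i) holds with $A=128\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eig}]
Restriction (\ref{rangea}) is the condition $n\ge\lambda^{-a}$, so it suffices to check (i). In case (a),
\[
f(x)^2\le A_0^2t^{-a}\big(t\|f\|_K^2\big)^a\|f\|_\rho^{2(1-a)}\le A_0^2t^{-a}\|f\|_t^2 .
\]
Hence $\ell_t\le A_0^2t^{-a}$, and no point needs to be discarded.

In case (b) we may assume $a<1$. Almost everywhere, $\ell_t=\sum_i\frac{\lambda_i}{\lambda_i+t}\phi_i^2$. So $\|\ell_t\|_{L^k_{\rho_X}}\le A_0^2\cN(t)\le A_0^2c_0t^{-\beta}$, which settles $k=\infty$. For finite $k$ and $u>0$,
\[
\int_{\{\ell_t>u\}}f^2\,d\rho_X\le\|f\|_t^2\int_{\{\ell_t>u\}}\ell_t\,d\rho_X\le u^{1-k}\big(A_0^2c_0t^{-\beta}\big)^k\|f\|_t^2 .
\]
For $u=At^{-a}$ with a large enough $A\ge2$, this is at most $\frac12\|f\|_t^2$. This proves (i).

For the lower bound, let $d$ be the smallest power of two with $d\ge(2n)^{1-1/k}$, so that $2\le d\le4n$. On $\{1,\dots,d\}$, give mass $p_1=1/(2n)$ to the point $1$ and equal masses $p_i\ge1/(2d)$ to the other points. Let $\mu=(8n)^{-1/a}$, and take the diagonal kernel with $K(i,i)=\mu/p_i\le1$. Then $L=\mu I$ and $d\mu^\beta\le2$.

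For a Hadamard matrix $(H_{ij})$ of order $d$, the functions $\phi_j(i)=H_{ij}/\sqrt{dp_i}$ form an orthonormal eigenbasis. For finite $k$,
\[
E|\phi_j|^{2k}=d^{-k}\sum_ip_i^{1-k}\le1+2^{k-1},
\]
and for $k=\infty$ we have $|\phi_j|\le\sqrt2$. So (b) holds with $A_0=2$. The noiseless problem with $f_\rho=\mu^rp_1^{-1/2}\one_{\{1\}}$ lies in $\cP$. By (\ref{miss}), its risk is at least $\mu^{2r}/4$.
\end{proof}

\section*{Appendix}

The proof of Theorem \ref{thm:conf} uses three known inequalities. For a real random variable $\zeta$, let
\[
\|\zeta\|_{\psi_{1/2}}=\inf\big\{s>0:E\exp\sqrt{|\zeta|/s}\le2\big\}.
\]
Up to absolute constants, this is the least $s$ such that $|\zeta|\le s\log^2(4/\delta)$ with confidence $1-\delta$ for all $0<\delta<1$.

\begin{lemma}\label{lem:prob}
The following statements hold in a separable Hilbert space, with an absolute constant $C$.
\begin{enumerate}
\item[(a)] \citep[Proposition 2]{CD07} Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, where $E\|\xi\|^p\le p!\,v^2H^{p-2}$ for all integers $p\ge2$. With confidence $1-\delta$,
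\[
\Big\|\frac1n\sum_i\xi_i-E\xi\Big\|\le C\Big(\frac Hn+\frac v{\sqrt n}\Big)\log\frac2\delta .
\]
\item[(b)] \citep{HKZ12} Let $Y_1,\dots,Y_n$ be independent copies of a centered self-adjoint Hilbert--Schmidt operator $Y$ with $Y\preceq bI$, $\|EY^2\|\le v$ and $\Tr EY^2\le vd$. For $s>0$, with probability at least $1-ds/(e^s-s-1)$,
\[
\frac1n\sum_iY_i\preceq\Big(\sqrt{\frac{2vs}n}+\frac{bs}{3n}\Big)I .
\]
\item[(c)] \citep[Theorem 6.21]{LT91} For independent centered random vectors $\zeta_1,\dots,\zeta_m$,
\[
\Big\|\,\big\|\textstyle\sum_j\zeta_j\big\|\,\Big\|_{\psi_{1/2}}\le C\Big\{E\big\|\textstyle\sum_j\zeta_j\big\|+\big\|\max_j\|\zeta_j\|\big\|_{\psi_{1/2}}\Big\}.
\]
\end{enumerate}
\end{lemma}

Part (b) is stated for matrices in the reference. It passes to operators by finite-dimensional compression, which preserves the hypotheses.

\begin{proof}[Proof of Lemma \ref{lem:mom}]
We work with the inner product $\langle\cdot,\cdot\rangle_\lambda$. Write $h_S=\frac1n\sum_i\eta_i$, where $\eta_i=(L+\lambda)^{-1}(u_iK_{x_i}-\lambda f_\lambda)$. These vectors are independent and centered, with $E\|\eta_i\|_\lambda^2\le nV$. This gives the first bound.

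The operator $\Pi_x=(L+\lambda)^{-1}(K_x\otimes K_x)$ satisfies $\langle f,\Pi_xg\rangle_\lambda=f(x)g(x)$. It is therefore positive, its norm is $\ell_\lambda(x)\le n\tau$, and $E\Pi_x\preceq I$. We have $Z=\frac1n\sum_iW_i$ with $W_i=E\Pi_x-\Pi_{x_i}$. These operators are centered, with $\|W_i\|\le n\tau$ and $EW_i^2\preceq n\tau I$. All summands in
\[
Zh_S=\frac1{n^2}\sum_{i<j}(W_i\eta_j+W_j\eta_i)+\frac1{n^2}\sum_i\big(W_i\eta_i-E[W_i\eta_i]\big)+\frac1nE[W_1\eta_1]
\]
are mutually orthogonal in mean square.

For $i\ne j$ we have $E\|W_i\eta_j\|_\lambda^2\le n^2\tau V$, so the first sum contributes at most $2\tau V$. Since $E\|W_i\eta_i\|_\lambda^2\le n^3\tau^2V$, the second contributes at most $\tau^2V$. By duality and the Schwarz inequality,
\[
\|E[W_1\eta_1]\|_\lambda^2\le\|EW_1^2\|\,E\|\eta_1\|_\lambda^2\le n^2\tau V,
\]
so the last term contributes at most $\tau V$. This proves the second bound.

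The third bound follows from the first two and the identity $\|h_S\|_S^2=\|h_S\|_\lambda^2-\langle h_S,Zh_S\rangle_\lambda$.
\end{proof}

\end{document}
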